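# ORACLES IN $\Sigma_2^p$ ARE NOT SUFFICIENT FOR HALVING CONCEPTS IN A RELATIVIZED WORLD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The halving strategy learns a class of $N$ concepts with $O(d\log N)$ queries, where $d$ is the optimal number of queries. Köbler and Lindner obtain polynomial-time learners with an oracle in $\Sigma_2^p$ by halving representations instead of concepts, so their query bounds depend on the representation size $m$. We show that no relativizing method avoids this dependence. For every nondecreasing $k(m)=\omega(\log m)$ there is a relativized world with an honest class for which $d$ and $\log N$ are at most $k(m)$, whereas every deterministic polynomial-time learner with an oracle in $\Sigma_2^p$ needs $\Omega(m)$ equivalence and membership queries for infinitely many $m$. In the same world, randomized polynomial-time learners with an oracle in $\mathcal{NP}$ need $\Omega(m/k(m))$ queries infinitely often. One more level suffices in both cases. For every honest class of polynomial query complexity, a polynomial-time learner that is given size bounds achieves $O(d\log N)$ queries with an oracle in $\Sigma_3^p$. With randomization and an oracle in $\Sigma_2^p$, the same bounds hold in expectation.

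*Keywords:* Query Learning, Polynomial Hierarchy, Approximate Counting, Relativization

## 1. Introduction

A learner can measure its progress by the concepts it has excluded or by the representations it has excluded. The two measures can be far apart, since one concept may have exponentially more representations than another.

With unlimited computational power, concepts are the right measure. Suppose that a class of $N$ concepts is learnable with $d$ queries in Angluin's model [3]. Then the halving strategy [12, 6, 9] succeeds with $O(d\log N)$ queries, however long the representations are.

For polynomial-time learners, the first general results used oracles in $\Sigma_5^p$ [6] and $\Sigma_4^p$ [9]. Köbler and Lindner [10] lowered the oracle to $\Sigma_2^p$ for equivalence queries, for membership queries, and for both together. They count representations, and they point out that fractions of representations and fractions of concepts may differ greatly. Their query bounds therefore grow at least linearly with the representation size $m$, even when $\log N$ is much smaller. The direct way to count concepts is to count least representations. This is a $\Pi_2^p$ property, so Stockmeyer's method [14] calls for an oracle in $\Sigma_4^p$.

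Köbler and Lindner close by asking for lower bounds on the oracle. Their later paper [11] gives such a bound for general query protocols, provided that the polynomial hierarchy does not collapse. Among relativized results, Stockmeyer [14] showed that deterministic approximate counting is not possible with an oracle in $\mathcal{NP}$. Aaronson [1] showed that the $\mathcal{NP}$ queries of the circuit learner of [6] cannot be made nonadaptive. These results do not decide whether the $\Sigma_2^p$ learners of [10] can be improved to meet the halving bound.

In this paper we determine the level of the hierarchy at which relativizing methods meet that bound. It is $\Sigma_3^p$ for deterministic learners and $\Sigma_2^p$ for randomized learners, for each of the three combinations of queries. The upper bounds (Theorem 1) assume that the learner is given size bounds. They combine the hashing technique of [10] with the normal forms of Agrawal and Thierauf [2].

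The main result is the deterministic lower bound (Theorem 2). Relative to an oracle, we construct an honest class with barely superpolynomially many concepts, linearly ordered by inclusion. Binary search learns it with, for example, $\lceil\log^2m\rceil$ queries. Yet every deterministic polynomial-time learner with an oracle in $\Sigma_2^p$ needs $\Omega(m)$ queries for infinitely many $m$, even with improper hypotheses. The methods of [10] use $O(m)$ queries on this class and are thus optimal. It follows that, in this world, approximate counting with an oracle in $\Sigma_2^p$ does not extend from representations to concepts. Theorem 3 is the corresponding lower bound for randomized learners with an oracle in $\mathcal{NP}$. By Theorem 1, an unrelativized version of either lower bound would imply $\mathcal P\ne\mathcal{NP}$.

## 2. Preliminaries

All strings are binary, logarithms are to base 2, and $[K]=\{1,\dots,K\}$. A *representation class* consists of a set $R$ of strings and a concept $\mu(r)\subseteq\{0,1\}^*$ for each $r\in R$. It is *honest* if "$r\in R$" and "$x\in\mu(r)$" are decidable in polynomial time. We write $r(x)$ for the characteristic function of $\mu(r)$ and $R_m$ for the set of representations of length at most $m$. For a sample $S$ of pairs $(x,b)$, let $R_m(S)$ contain those $r\in R_m$ with $r(x)=b$ for all $(x,b)\in S$.

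A *membership query* $x$ returns the value of the target concept on $x$. An *equivalence query* $h$ returns "Yes" if $h$ represents the target, and a counterexample otherwise. The *query type* specifies whether the first kind, the second kind, or both are allowed.

A learner receives $m,n,s$ in unary, where $s\ge m$. The target has a representation in $R_m$, concepts are restricted to strings of length at most $n$, and hypotheses come from $R_s$. We denote by $N$ the number of different restricted concepts represented in $R_m$. We denote by $d$ the least worst-case number of queries of the given type that a deterministic learner with unlimited computational power needs. For a class of polynomial query complexity, $d\le s$ holds for some $s$ polynomial in $m$ and $n$.

In the lower bounds we take $n=m$ and let $s$ be polynomial in $m$. There we allow both kinds of queries and *arbitrary hypotheses*. This means that a hypothesis, including the final output, is any string $h$, and that $h(x)$ is computed by a fixed deterministic polynomial-time algorithm with the learner's oracle. We reserve the word "query" for the teacher and speak of *questions* to an oracle.

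A family $(h_1,\dots,h_j)$ of linear maps over $GF(2)$ *hashes* a set $Z$ if every $y\in Z$ has an index $i$ with $h_i(y)\ne h_i(y')$ for all $y'\in Z\setminus\{y\}$. Let $\mathcal Z$ be a collection of at most $2^\nu$ subsets of $\{0,1\}^\lambda$. For integers $a,e\ge1$, put $l=1+4\nu e+8\lambda e^2$ and $\kappa=1+\lceil l\log a\rceil$. An *$(a,e)$-certificate* for $\mathcal Z$ is a family of $\nu+\kappa$ linear maps $\{0,1\}^{\lambda l}\to\{0,1\}^\kappa$ that hashes the Cartesian power $Z^l$ for every $Z\in\mathcal Z$.

**Lemma 1** [10, Lemma 4] *If all sets in $\mathcal Z$ have size at most $a$, then an $(a,e)$-certificate exists. If an $(a,e)$-certificate exists, then all sets in $\mathcal Z$ have size at most $(1+1/e)a$.*

## 3. Generating Good Queries for Concepts

We first give every concept a unique name. As in [2], the name is the output of a learner that is run against a fixed teacher.

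**Lemma 2** *For every honest class there is a function $\mathrm{nf}(\theta,r)$, where $r\in R_m$ and $\theta$ has polynomial length, that is computable in time polynomial in $m,n$ with an oracle in $\mathcal{NP}$ and has the following properties.*

*(i) Its value depends only on $\theta$ and the restricted concept of $r$.*

*(ii) Its value is either "?" or a circuit for this concept, padded to a fixed length.*

*(iii) At least half of all $\theta$ are* complete, *that is, $\mathrm{nf}(\theta,r)\ne{?}$ for all $r\in R_m$.*

**Proof.** Encode the strings of length at most $n$ with $n+1$ bits. All concepts in question then have circuits of a common polynomial size. By [6], such circuits are learnable with equivalence queries by a randomized algorithm with an oracle in $\mathcal{NP}$ in expected polynomial time.

Run this algorithm on the target $r$, always giving the least counterexample, which the oracle can find. Stop after twice the bound on the expected time. Make $m+2$ independent attempts with coins taken from $\theta$, and output the first correct circuit, or "?" if there is none. This gives (i) and (ii). Each of the fewer than $2^{m+1}$ representations yields "?" with probability at most $2^{-m-2}$, which gives (iii). $\square$

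Completeness of $\theta$ is a $\Pi_2^p$ property. For complete $\theta$, the set
$$Z(S)=\{\mathrm{nf}(\theta,r):r\in R_m(S)\}$$
has exactly one element for each concept consistent with $S$, and membership in it is in $\Sigma_2^p$.

The *answers* to a membership query $x$ are the pairs $(x,0)$ and $(x,1)$. The answers to an equivalence query $h$ are the pairs $(x,1-h(x))$ with $|x|\le n$. For a query $Q$, let $\mathcal Z(S,Q)$ consist of the sets $Z(S\cup\{(x,b)\})$, where $(x,b)$ is an answer to $Q$. The next lemma is the usual argument behind the halving bound.

**Lemma 3** *If $|Z(S)|\ge2$, then for some query $Q$ all sets in $\mathcal Z(S,Q)$ have size at most $(1-\frac1{2d})|Z(S)|$.*

**Proof.** Otherwise every query has an answer that contradicts fewer than $|Z(S)|/(2d)$ members of $Z(S)$. Give these answers to an optimal learner. When it stops, more than $|Z(S)|/2\ge1$ concepts are consistent with all answers, a contradiction. $\square$

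**Theorem 1** *Fix an honest class and a query type. There are learners with the following properties on all inputs $m,n,s$ for which $d\le s$.*

*(i) A deterministic learner with an oracle in $\Sigma_3^p$ identifies the target in polynomial time with $O(d\log N)$ queries.*

*(ii) A randomized learner with an oracle in $\Sigma_2^p$ identifies the target without error, in expected polynomial time and with an expected number of $O(d\log N)$ queries.*

*Both statements hold relative to every oracle.*

**Proof.** Both learners start with $S=\emptyset$ and add each answer to $S$. They stop when they receive "Yes" or when $|Z(S)|=1$. An oracle in $\mathcal{NP}$ recognizes the latter case and finds a consistent representation.

(i) Find a complete $\theta$ by prefix search. A family $(h_i)$ fails to hash $Z^l$ if and only if there are $y\in Z^l$ and $y_i\in Z^l\setminus\{y\}$ with $h_i(y_i)=h_i(y)$ for all $i$. Hence being a certificate for $\mathcal Z(S,Q)$, or for $\{Z(\emptyset)\}$, is a $\Pi_2^p$ property. An oracle in $\Sigma_3^p$ can therefore search for queries and certificates together.

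The learner maintains an integer $a\ge|Z(S)|$. Initially $a=2^{j+1}$, where $j\ge0$ is least such that $\{Z(\emptyset)\}$ has a $(2^j,1)$-certificate. By Lemma 1, $N\le a\le4N$.

In each round it finds the least integer $\delta\ge1$ for which some query $Q$ has a $(\lfloor(1-\frac1{2\delta})a\rfloor,4\delta)$-certificate for $\mathcal Z(S,Q)$. Lemmas 1 and 3 show that $\delta\le d$. It asks $Q$ and replaces $a$ by $\lfloor(1-\frac1{4\delta})a\rfloor$. This preserves $a\ge|Z(S)|$ because $(1+\frac1{4\delta})(1-\frac1{2\delta})\le1-\frac1{4\delta}$. So there are $O(d\log N)$ rounds.

(ii) Find a complete $\theta$ by random trials. The algorithm of [5] generates a uniform element of a nonempty set $Z\subseteq\{0,1\}^\lambda$ in expected polynomial time. It accesses $Z$ only by asking whether some polynomially long tuple of elements of $Z$ satisfies a polynomial-time condition. For $Z=Z(S)$, these questions are in $\Sigma_2^p$.

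In each round draw $O(s^2(n+1))$ elements of $Z(S)$. By Hoeffding's inequality, with probability at least $1/2$ they estimate all fractions $|Z(S\cup\{(x,b)\})|/|Z(S)|$ to within $1/(8s)$. Use the oracle to find a query that minimizes the largest estimate over its answers, and ask it. If the estimates are accurate, Lemma 3 shows that every answer leaves a fraction of at most $1-\frac1{2d}+\frac1{4s}\le1-\frac1{4d}$. The expected number of rounds is therefore $O(d\log N)$.

All steps, including the algorithms of [5, 6], relativize. $\square$

## 4. Hiding Concepts in Random Orders

The hard class will consist of the initial segments of a total preorder on $\{0,1\}^m$. We build this preorder from nested random clusters. Each cluster lies in a gap of its predecessor and contains far fewer strings. We show that a fixed $co\mathcal{NP}$ statement rarely notices the insertion of the next cluster. We also show that any such statement that can still be made true can be made true by adding a few decoy strings.

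Throughout this section $m$ is sufficiently large and $w$ is a power of two with $m\le w\le2^{m/1000}$. Put
$$K=w^{20},\qquad L=\Big\lceil\frac m{5\log K}\Big\rceil,\qquad p_i=K^{-(L+3+3i)}\quad(0\le i\le L).$$
Since $\log K\le m/50$, we have $K^{4L+6}\le2^m$.

A *node* is a sequence $v\in[K]^i$ of *depth* $i\le L$. A *position* is a pair $(v,j)$ with $v\in[K]^i$, $1\le i\le L+1$, and $j\in[w]$. Positions are ordered lexicographically by $v$, a prefix coming before its extensions, and then by $j$. We add a least element $\bot$. The positions whose first component has $v$ as a prefix form an interval $J_v$. The intervals $J_{v1}<\dots<J_{vK}$ lie inside $J_v$, and we call their indices $1,\dots,K$ the *blocks* of $v$.

**Definition 1** *A* placement *$W$ maps every string in $\{0,1\}^m$ to a position or to $\bot$. Its* support *is the set of strings not mapped to $\bot$. A* patch *$F$ is a map of the same kind that is defined on at most $w^3$ strings, and $W[F]$ is the result of overwriting $W$ with $F$.*

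*A* pattern *is a total preorder on at most $w$ strings. It* occurs *in $W$ if $W$ orders these strings in this way. A* test *is a set of patterns. A placement* passes *a test if none of its patterns occurs, and* fails *it otherwise.*

For every node $v$, of depth $i$ say, make the following random choices, all independently.

- Choose $z^v\in\{0,1\}^K$ uniformly. Block $b$ is *full* if $z^v_b=1$ and *open* otherwise.
- Give every string $u\in\{0,1\}^m$ a label $\xi^v_u$. It equals each pair $(b,j)\in[K]\times[w]$ with probability $p_i/(Kw)$, and it equals $\bot$ with probability $1-p_i$.

The *cluster* $E_v$ is the partial map that sends $u$ to $(vb,j)$ if $\xi_u^v=(b,j)$ and $b$ is full. Let $Y$ be the union of the domains of all clusters. Define $W_v(u)=E_{v'}(u)$, where $v'$ is the shortest prefix of $v$, possibly $v$ itself, for which this value is defined. If there is no such prefix, let $W_v(u)=\bot$.

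A *$v$-placement* is a placement that agrees with $W_v$ on the support of $W_v$ and whose own support lies in $Y$. Every $vc$-placement is a $v$-placement.

Before making the random choices, fix a family $\mathcal D$ of at most $2^{w^2}$ tests. In Lemmas 4, 5 and 7, "with high probability" means with probability $1-o(1)$ as $m\to\infty$, uniformly in $w$ and $\mathcal D$.

**Lemma 4** *With high probability the following holds for every node $v$. Any $w$ consecutive blocks include an open one and a full one, and for every full block $b$ some string $u$ has $W_v(u)\in J_{vb}$.*

**Proof.** There are at most $2K^{L+1}\le2^{1+m/4}$ pairs of a node and a block. A given run of $w$ blocks is all open or all full with probability $2^{1-w}\le2^{1-m}$. Given that $b$ is full, each string independently satisfies $W_v(u)\in J_{vb}$ with probability at least $p_L/(2K)\ge K^22^{-m-1}$. So no string does with probability at most $e^{-K^2/2}$. Take a union bound. $\square$

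The next lemma supplies the decoys. It adapts the argument by which Buhrman et al. [7] solve total search problems relative to subsets of a sparse random set.

**Lemma 5** *With high probability the following holds for all nodes $v$ and all $D\in\mathcal D$. If some $v$-placement passes $D$, then so does $W_v[F]$ for a patch $F$ whose domain lies in $Y$ and is disjoint from the support of $W_v$.*

**Proof.** Fix $v$ and $D$, and condition on the choices at all prefixes of $v$. This determines $W_v$. Form a tree of patches with the empty patch as its root. If $|F|<w^3$ and $W_v[F]$ fails $D$, take the first pattern $\tau\in D$ that occurs in it. The children of $F$ are its extensions that assign a position to one string $u$ of $\tau$ with $W_v[F](u)=\bot$. Each patch has at most $2w^2K^{L+1}$ children.

A string outside the support of $W_v$ can belong to $Y$ only if it has a label other than $\bot$ at a node that is not a prefix of $v$. These events are independent for different strings, and each has probability at most $\sum_iK^ip_i\le2K^{-L-3}$. So the probability that some patch at depth $w^3$ has its domain in $Y$ is at most $(4w^2/K^2)^{w^3}\le2^{-w^3}$. There are at most $2^{m+w^2}$ pairs $(v,D)$, so with high probability this happens for none of them.

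Now let a $v$-placement $W$ pass $D$. We descend the tree along patches that are restrictions of $W$. If $W_v[F]$ fails $D$, then $\tau$ occurs in $W_v[F]$ but not in $W$. The two placements agree on the support of $W_v[F]$, so some string $u$ of $\tau$ has $W_v[F](u)=\bot\ne W(u)$. In particular $u\in Y$. Extend $F$ by $u\mapsto W(u)$. The descent must stop before depth $w^3$, and it stops at a patch as required. $\square$

To insert clusters we need a form of Håstad's switching lemma [8]. We include a proof by Razborov's encoding method [13, 4]. A *DNF of width $w$* over a finite alphabet is a disjunction of terms, each of which prescribes letters for at most $w$ coordinates. For a set $U$ of coordinates, write $f^U(x)=1$ if $f(x')=1$ for some $x'$ that agrees with $x$ outside $U$, and $f^U(x)=0$ otherwise. A random set of *rate* $\rho$ contains each coordinate independently with probability $\rho$.

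**Lemma 6** *Let $f$ be a DNF of width $w$ and let $t\ge2$ be an integer. Let $x$ have independent, identically distributed coordinates, every letter having probability at least $\alpha$.*

*(i) Let $U$ have rate $\rho\le\alpha/(8w)$. With probability at most $2^{-t}$ over $x$, we have $f(x)=0$ and $\Pr_U[f^U(x)=1]>2^{-t}+16tw\rho/\alpha$.*

*(ii) Let $x$ consist of uniform bits. With probability at most $2^{-t}$, we have $f(x)=0$ and more than $128tw$ single-bit changes of $x$ make $f$ true.*

**Proof.** (i) Let $T$ be a random set of rate $\sigma=\alpha/(8w)$. Given $T$ and an $x$ with $f(x)=0$, build a list $\Lambda\subseteq T$, which is initially empty. As long as some term agrees with $x$ outside $T\setminus\Lambda$, take the first such term and append its coordinates from $T\setminus\Lambda$. Since $f(x)=0$, each step appends something. At the end $f^{T\setminus\Lambda}(x)=0$.

Suppose that $\Lambda$ has at least $2t$ entries, and let $i_1,\dots,i_{2t}$ be the first ones. Obtain $T'$ by removing them from $T$. Obtain $x'$ from $x$ by giving each of them the letter prescribed by the term that introduced it. For each $i_j$ record its place in that term, whether it is the last of the recorded coordinates from that term, and the letter $x_{i_j}$.

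The pair $(x',T')$ and this record determine $(x,T)$. Indeed, the first term that agrees with $x'$ outside $T'$ is the first term chosen above. The record identifies the coordinates it introduced and restores their letters. The first term that now agrees outside $T'$ is the second term chosen, and so on.

If $\pi$ denotes the distribution of a letter, then
$$\Pr[(x,T)]\le\Pr[(x',T')]\Big(\frac{\sigma}{(1-\sigma)\alpha}\Big)^{2t}\prod_{j=1}^{2t}\pi(x_{i_j}).$$
Summing over all $(x',T')$ and all records gives
$$\Pr[f(x)=0\text{ and }|\Lambda|\ge2t]\le\Big(\frac{2w\sigma}{(1-\sigma)\alpha}\Big)^{2t}\le2^{-2t}.$$
By Markov's inequality, outside a set of probability $2^{-t}$ every $x$ with $f(x)=0$ satisfies $\Pr_T[|\Lambda|\ge2t]\le2^{-t}$. Generate $U$ as a subset of $T$ of rate $\rho/\sigma$. Then $f^U(x)=1$ requires that $U$ meets $\Lambda$. When $|\Lambda|<2t$, this has probability at most $2t\rho/\sigma=16tw\rho/\alpha$.

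(ii) Take $\alpha=1/2$ and $\rho=1/(128tw)$. The threshold in (i) is then at most $1/2$, whereas $U$ meets any set of more than $1/\rho$ coordinates with probability greater than $1-1/e$. $\square$

Lemma 6 does not apply directly to the insertion of a cluster, because the new strings take positions that no label at the current node describes. The following proof gets around this by reproducing any pattern of the new cluster inside a single block, which is turned from open to full.

**Lemma 7** *With high probability the following holds for every node $v$ of depth less than $L$, every $D\in\mathcal D$ and every patch $F$ such that $W_v[F]$ passes $D$. For all but at most $w^7$ open blocks $c$ of $v$, the domains of $E_{vc}$ and $F$ are disjoint and $W_{vc}[F]$ passes $D$.*

**Proof.** Fix $v$, $D$ and an arbitrary patch $F$, and condition on the choices at the proper prefixes of $v$. Let $v$ have depth $i$, and write $\xi=\xi^v$, $z=z^v$, $p=p_i$ and $t=w^5$. Then $W_v[F]$ is a function $W(\xi,z)$. Let $U$ be an independent random set of strings of rate $\rho=p_{i+1}=pK^{-3}$. Define
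$$g_{\xi,U}(z)=1\iff W(\xi',z)\text{ fails }D\text{ for some }\xi'\text{ that agrees with }\xi\text{ outside }U.$$
For an open block $c$, let $z^c$ be $z$ with $c$ made full. Let $G$ be the number of open blocks $c$ with $g_{\xi,U}(z^c)=1$.

*Step 1: $G$ is small.* For fixed $z$, the statement "$W(\xi,z)$ fails $D$" is a DNF of width $w$ in $\xi$. Apply Lemma 6(i) with $\alpha=p/(Kw)$. Its threshold is $2^{-t}+16w^7/K^2\le1/K$. Hence the event
$$\mathcal B_1:\quad W(\xi,z)\text{ passes }D\ \text{ and }\ \Pr_U[g_{\xi,U}(z)=1]>1/K$$
has probability at most $2^{-t}$.

For fixed $\xi'$, the occurrence of a pattern depends on at most $w$ bits of $z$. So for fixed $\xi$ and $U$, the function $g_{\xi,U}$ is a DNF of width $w$. By Lemma 6(ii), the event
$$\mathcal B_2:\quad g_{\xi,U}(z)=0\ \text{ and }\ G>128tw$$
also has probability at most $2^{-t}$.

Call $\omega=(z,E_v)$ the *view*. It determines $W_v[F]$, but it does not reveal which labels point into open blocks. By Markov's inequality, $\Pr[\mathcal B_1\cup\mathcal B_2\mid\omega]\le1/K$ except with probability $2K2^{-t}$. Fix a view for which this inequality holds and $W_v[F]$ passes $D$. Then $\Pr[G>128tw\mid\omega]\le2/K$. Since $G\le K$,
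$$\mathbb E[G\mid\omega]\le128w^6+2.\tag{1}$$

*Step 2: a full block imitates a cluster.* Let $c$ be an open block such that $J_{vc}$ contains no value of $F$. This excludes at most $w^3$ open blocks. Note that $W_v[F]$ has no value in $J_{vc}$. We claim that
$$\Pr[g_{\xi,U}(z^c)=1\mid\omega]\ \ge\ \tfrac12\Pr[W_{vc}[F]\text{ fails }D\mid\omega].\tag{2}$$
To prove this, realize $U$ as $\{u:\xi^{vc}_u\ne\bot\}$. Fix choices at $vc$ for which $W_{vc}[F]$ fails $D$, and let $\tau$ be the first pattern of $D$ that occurs. This pattern depends on $\xi$ only through the view. Given the view, a label $\xi_u$ lies in $\{c\}\times[w]$ with probability at most $(p/K)/(1-p)\le1/K$. So with probability at least $1-w/K\ge1/2$, no string of $\tau$ has such a label. Assume that this is the case.

Consider the strings of $\tau$ that $W_{vc}[F]$ places in $J_{vc}$. They receive their positions from $E_{vc}$. Hence they belong to $U$, and they are not in the domain of $F$ or of any cluster at a prefix of $v$. They occupy at most $w$ different positions. Give those at the $j$th smallest of these positions the label $\xi'_u=(c,j)$, and leave all other labels unchanged.

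In $W(\xi',z^c)$ these strings again lie in $J_{vc}$, in the same relative order. Every other string of $\tau$ has the same value as in $W_{vc}[F]$, which is outside $J_{vc}$. As $J_{vc}$ is an interval, $\tau$ occurs in $W(\xi',z^c)$. This proves (2).

*Step 3: counting the exceptions.* The domain of $E_{vc}$ meets that of $F$ with probability at most $w^3\rho\le1/K$. By (1) and (2), the expected number of blocks from Step 2 that violate the conclusion of the lemma is at most $256w^6+5$. Given the view, these violations are independent for different $c$. By Chernoff's bound, there are more than $w^7/2$ of them with probability at most $2^{-w^7/2}$.

Adding the $w^3$ excluded blocks, we see that the lemma fails for $(v,D,F)$ with probability at most $(2K+1)2^{-w^5}$. There are at most $2^m\cdot2^{w^2}\cdot2^{3mw^3}\le2^{4w^4}$ triples, so a union bound completes the proof. $\square$

## 5. Deterministic Learning with an Oracle in $\Sigma_2^p$

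Our oracle $X$ encodes a total preorder $\preceq$ on the strings of each length: $\langle x,y\rangle\in X$ if and only if $|x|=|y|$ and $x\preceq y$. In the class $\mathcal R^X$ every string $r$ is a representation, with
$$\mu(r)=\{x:|x|<|r|\text{ or }\langle x,r\rangle\in X\}.$$
This class is honest relative to $X$, and its concepts form a chain under inclusion. Binary search therefore gives $d\le\lceil\log N\rceil$ for each query type.

**Theorem 2** *Let $k$ be a nondecreasing integer function with $k(m)/\log m\to\infty$. There is an oracle $X$ with the following properties.*

*(i) For all large $m$, the class $\mathcal R^X$ has $N\le2^{k(m)}$, and $d\le k(m)$ for each query type.*

*(ii) Every deterministic polynomial-time learner for $\mathcal R^X$ with an oracle in $\Sigma_2^{p,X}$ asks at least $\lfloor m/20\rfloor$ queries in the worst case for infinitely many $m$. This holds even with both kinds of queries and arbitrary hypotheses.*

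**Proof.** Let $w=w(m)$ be the largest power of two with $w^{25}\le2^{k(m)}$ and $w\le2^{m/1000}$. This function is nondecreasing and grows faster than every polynomial.

We enumerate, each infinitely often, all triples of polynomially clocked machines consisting of a learner $M$, an evaluator for hypotheses, and a verifier $V$. The verifier defines the oracle
$$B=\{q:\exists y\,\forall y'\ V^X(q,y,y')\text{ accepts}\},$$
with polynomially bounded quantifiers. We may assume that $B$ also answers questions to $X$.

Initially all strings of equal length are equivalent. At the stage for a triple we choose a large $m$ that exceeds all lengths relevant to earlier stages. We then redefine $X$ at length $m$ by $x\preceq y\iff W(x)\le W(y)$, for a placement $W$ of the form $W_v[F]$. Such a placement has at most $(L+1)Kw+w^3+1\le w^{23}$ values. Thus $N\le(m+1)w(m)^{23}\le2^{k(m)}$ for all large $m$, which proves (i).

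We now describe a stage. We simulate $M$ until it halts or is about to ask query number $\lfloor m/20\rfloor$. If it outputs a hypothesis, we treat this as one more equivalence query. The simulation makes polynomially many questions to $B$. Choose $m$ so large that their number, their lengths, the lengths of $y$ and $y'$, and the running time of $V$ are all below $w/4$.

For each pair $(q,y)$ within these bounds, let $D_{q,y}$ be the set of patterns whose occurrence in $W$ forces $V^X(q,y,y')$ to reject for some $y'$. A computation of $V$ compares at most $w$ strings of length $m$. Hence
$$q\in B\iff W\text{ passes }D_{q,y}\text{ for some }y.$$
Let $\mathcal D$ consist of all unions of at most $w$ such tests. Then $|\mathcal D|\le2^{w^2}$. Fix random choices that satisfy Lemmas 4, 5 and 7.

The simulation maintains a node $v$, an interval $I$ of its blocks, and a test $D\in\mathcal D$. We call a $v$-placement that passes $D$ *admissible*, and we preserve three invariants.

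(a) An admissible placement exists.

(b) All oracle answers given so far are correct for every admissible placement.

(c) All teacher answers given so far are correct for every admissible $W$ and every target $r\in\{0,1\}^m$ with $W(r)\in\bigcup_{b\in I}J_{vb}$.

At the start, $v$ is the empty sequence, $I=[K]$ and $D=\emptyset$. The set of admissible placements will only shrink.

*Oracle questions.* Suppose that $q$ is asked. If some admissible placement passes $D_{q,y}$ for some $y$, answer "yes" and replace $D$ by $D\cup D_{q,y}$. Otherwise answer "no". Both cases preserve the invariants.

*Queries.* We answer at most $5\log w$ queries at each node, and each keeps at least a quarter of $I$. So $|I|\ge K/w^{10}=w^{10}$ at all times. By Lemma 4 there are a full block $b$ with at least $|I|/4$ blocks of $I$ on each side, and a string $u$ with $W_v(u)\in J_{vb}$. This string has the same position in all admissible placements.

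- For an equivalence query $h$, compute $h(u)$, answering the evaluator's oracle questions as above. Return the counterexample $u$. Keep the part of $I$ to the left of $b$ if $h(u)=1$, and the part to the right otherwise.
- For a membership query $x$ of length $m$, settle the oracle question "$x\preceq u$?" as above. If $x\preceq u$, answer 1 and keep the part to the right of $b$. Otherwise answer 0 and keep the part to the left. For other lengths the answer does not depend on the target.

In each case (c) is preserved.

*Descending.* After $5\log w$ queries at $v$, apply Lemma 5 to obtain a patch $F$ such that $W_v[F]$ passes $D$. The interval $I$ contains at least $w^9$ open blocks. By Lemma 7, for one of them, say $c$, the placement $W_{vc}[F]$ passes $D$ and the domains of $F$ and $E_{vc}$ are disjoint. The domain of $F$ then lies in $Y$ and avoids the support of $W_{vc}$. So $W_{vc}[F]$ is a $vc$-placement.

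Replace $v$ by $vc$ and reset $I$ to $[K]$. We have just verified (a). Invariants (b) and (c) persist because every $vc$-placement is a $v$-placement and the new blocks lie inside $J_{vc}$. The patch is now discarded, so patches do not accumulate.

In this way we can answer $5L\log w\ge m/20$ queries, which is enough to finish the simulation. At the end, Lemma 5 provides an admissible placement $W=W_v[F]$, and we use it to define $X$. By Lemma 4, some target $r$ has $W(r)\in J_{vb}$ for a full block $b\in I$. By (b) and (c), the simulation is an actual run of $M$ on this target. Any hypothesis output in this run has received a counterexample. Hence a correct learner must go on to ask at least $\lfloor m/20\rfloor$ queries. $\square$

Both parameters of Theorem 2 are best possible. If $N$ is polynomial, an oracle in $\mathcal{NP}$ can list all concepts of a chain, after which binary search is easy.

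Moreover, $O(m)$ queries always suffice for a chain with an oracle in $\Sigma_2^p$. On each string, a median of $R_m(S)$ agrees with at least half of $R_m(S)$. So [10, Theorem 2] finds a hypothesis for which every counterexample removes a third of $R_m(S)$. On a chain, an equivalence query can be replaced by at most two membership queries that separate the hypothesis from its neighbors, and the oracle can find these.

The theorem also limits the two tools used in [10], namely approximate counting and the generation of good hypotheses. Let $\mathcal C_m(S)$ be the set of concepts represented in $R_m(S)$. Following [10], call a hypothesis *$\delta$-good* for $\mathcal C_m(S)$ if on every string of length at most $m$ it agrees with at least a $\delta$-fraction of these concepts.

**Corollary 1** *There are an oracle $X$ and a class that is honest relative to $X$ for which no deterministic polynomial-time algorithm with an oracle in $\Sigma_2^{p,X}$ solves either of the following tasks, given $0^m$ and $S$.*

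*(i) Approximate $|\mathcal C_m(S)|$ within a constant factor.*

*(ii) For a constant $\delta>0$, find a $\delta$-good hypothesis for $\mathcal C_m(S)$ whenever this set is nonempty.*

**Proof.** Take $k(m)=\lceil\log^2m\rceil$ in Theorem 2. An algorithm for (ii) yields a learner with $O(\log N)=O(\log^2m)$ equivalence queries, which is impossible.

Suppose that we can compute estimates between $|\mathcal C_m(S)|$ and $\gamma|\mathcal C_m(S)|$. Let $h(x)$ be a label $b$ that maximizes the estimate for $S\cup\{(x,b)\}$. Then $h$ is $1/(1+\gamma)$-good and can be evaluated in polynomial time with the oracle. Theorem 2 allows such hypotheses, so we reach the same contradiction. $\square$

## 6. Randomized Learning with an Oracle in $\mathcal{NP}$

Against an oracle in $\mathcal{NP}$ no decoys are needed, and the nested clusters can be chosen without looking at the learner's coins.

**Theorem 3** *The oracle $X$ of Theorem 2 can be chosen to have the following further property. Let $M$ be a randomized polynomial-time learner with an oracle in $\mathcal{NP}^X$ that asks fewer than $\lfloor m/(4k(m))\rfloor$ queries for all large $m$, with both kinds of queries and arbitrary hypotheses allowed. Then for infinitely many $m$ there are a target in $\mathcal R^X$ and a teacher for which $M$ succeeds with probability less than $1/3$.*

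**Proof.** We add stages for these learners to the previous construction, with the same parameters and size conventions. For each possible question $q$ to the oracle $B\in\mathcal{NP}^X$ there is a test $D_q$ such that $q\notin B$ if and only if $W$ passes $D_q$. Let $\mathcal D$ consist of these tests and the empty test, and fix choices that satisfy Lemmas 4 and 7. Treat the output of $M$ as a final equivalence query. Since $L\ge m/(100\log w)\ge m/(4k(m))$, there are at most $L$ queries, which we number from 0.

Choose a random path $v_0,\dots,v_L$. Here $v_0$ is empty and $v_{i+1}=v_ic_i$, with $c_i$ uniform among the at least $K/w$ open blocks of $v_i$. Put $W=W_{v_L}$, and take a target $r$ with $W(r)\in J_{v_L}$, which exists by Lemma 4.

Given $v_i$, the outcome of a fixed test $D\in\mathcal D$ differs between $W_{v_i}$ and $W$ with probability at most
$$Lw^8/K\le w^{-11}.\tag{3}$$
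Indeed, at each step $j\ge i$ at most $w^7$ choices of $c_j$ change the outcome. If $W_{v_j}$ passes $D$, this is Lemma 7 with the empty patch. If it fails $D$, apply Lemma 7 to the empty test and to the restriction of $W_{v_j}$ to the strings of an occurring pattern. The same argument shows that (3) bounds the probability that $W(x)\ne W_{v_i}(x)$ for a fixed string $x$.

To define the teacher, divide the blocks of each node $v$ into $w^3$ equal intervals. In each interval fix a full block $b$ and a *marker* $u$ with $W_v(u)\in J_{vb}$. If query $i$ is an equivalence query, the teacher returns the first marker of $v_i$ on which the hypothesis is wrong. If there is none, it gives any correct answer.

Fix the coins of $M$. Phase $i$ of a run consists of the computation that leads to query $i$, together with the answer to that query. In the *ideal run*, all oracle questions of phase $i$ are answered according to $W_{v_i}$, including those used to evaluate a hypothesis on the markers. A string $x$ of length $m$ is labeled 1 in this phase if and only if $W_{v_i}(x)$ lies below $J_{v_{i+1}}$. The ideal run aborts if a hypothesis is right on all markers.

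Everything in phase $i$ of the ideal run before the answer is determined by $v_i$. The values of a hypothesis on the markers can all be right only if $c_i$ lies in one particular gap determined by the markers. A gap contains at most $2K/w^3$ blocks. So the ideal run aborts with probability at most $2L/w^2\le2/w$.

The placement $W_{v_i}$ has no value in $J_{v_{i+1}}$, and $W(r)$ lies in this interval. So the ideal label of $x$ is correct whenever $W(x)=W_{v_i}(x)$, which always holds for markers. Each phase involves at most $3w^4$ oracle questions and membership queries. By (3), the real run departs from the ideal run before an abort with probability at most $3Lw^4w^{-11}=o(1)$.

If neither event happens, the output of $M$ is wrong. Thus $M$ succeeds with probability $o(1)$ over the path, uniformly in its coins. By averaging, for some path it succeeds with probability $o(1)$ over its coins. We use this path to define $X$ at length $m$. $\square$

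Combining the three theorems gives the following.

**Corollary 2** *There is an oracle relative to which the following holds for each query type and each $j\ge1$. Consider the task of learning every honest class in polynomial time with $O(d\log N)$ queries, given $m,n,s$ with $d\le s$.*

*(i) Deterministic learners with an oracle in $\Sigma_j^p$ can do this if and only if $j\ge3$.*

*(ii) Zero-error randomized learners with an oracle in $\Sigma_j^p$ can do this, in expectation, if and only if $j\ge2$.*

*Both equivalences remain true if any polynomial in $d$ and $\log N$ is allowed in place of $O(d\log N)$.*

**Proof.** Sufficiency is Theorem 1. For necessity take $k(m)=\lceil\log^2m\rceil$ and $n=s=m$, so that every polynomial in $d$ and $\log N$ is polylogarithmic in $m$ for $\mathcal R^X$. Theorem 2 gives (i). For (ii), stop the learner at four times its bounds on the expected time and the expected number of queries. It still succeeds with probability at least $1/2$, contrary to Theorem 3. $\square$

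For membership queries alone we have $\log N\le d$. In this case an oracle in $\Sigma_3^p$ gives $O(d^2)$ queries, whereas relative to $X$ no deterministic polynomial-time learner for $\mathcal R^X$ with an oracle in $\Sigma_2^p$ stays within any polynomial of the optimum. We leave open whether the bound of Theorem 3 can be raised to $\Omega(m)$, and whether an unrelativized version of that theorem follows from a standard hardness assumption.
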